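# Replica Symmetry in Spread-Spectrum Watermarking with Arbitrary Hosts and Attacks, and a Prior Matched to Every Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Bayes-optimal spread-spectrum watermarking model without assuming independent pixels or a memoryless attack. For every host prior, message prior and attack without access to the key, the free energy obeys a replica symmetric (RS) formula, provided that Gaussian noise of positive variance precedes the attack. For uncoded messages, the message overlaps and bit error rate take their RS values on average over the noise level; for general attacks this requires a weak pilot pattern. Under Gaussian noise alone, we treat stationary ergodic binary hosts and the two-dimensional Ising ferromagnet at any coupling. At all but countably many noise levels, both the message and the image error rates then reduce to plain image restoration. Finally, we drop the assumption that the prior is known. For any finite family of images and attacks, however large, there is one prior whose decoder is RS on every member. On every member it is also asymptotically as accurate as the best of $e^{o(N)}$ prescribed decoders. This last result is nonconstructive, and it again concerns uncoded messages and an average over the noise level.

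## 1. INTRODUCTION

Statistical mechanics makes sharp predictions about the recovery of high-dimensional signals from noisy data. Image restoration [1] and code-division multiple access (CDMA) [2] are classical examples. Blind spread-spectrum watermarking combines them: a message is spread over an image by random codes, and the receiver must estimate it without knowing the image.

Kawamura, Hayashi, Uezu and Okada [3] derived the RS solution of this problem for an infinite-range image prior. For the two-dimensional Ising prior they had to rely on simulations. Uezu, Hayashi and Kawamura [4] derived the de Almeida–Thouless (AT) condition [5] of the infinite-range model, and found numerically that it can fail when the assumed prior is too strong. These works raise two questions. What is the optimal performance when the host has spatial structure, or when the attack is more than white noise? And since a natural image is never drawn from the decoder's prior, is replica symmetry breaking (RSB) unavoidable for an accurate decoder?

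Rigorous RS formulas are known for linear estimation in white noise [6, 7], generalized linear models [8] and their multilayer versions [9, 10]. In these results the channels act on each component separately, which excludes correlated hosts and attacks such as compression. Structured signal priors have been treated in the spiked matrix model [11]. For general channels, Reeves [12] proposed a formula and proved it in the Gaussian case. Non-separable linear models have also been studied under the RS ansatz [13] and through message passing [14]. Replica symmetry cannot be taken for granted with correlated priors: a cavity calculation for a sparse model finds RSB on the Nishimori line [15].

This paper makes three contributions.

1. We prove the RS free energy for an arbitrary channel preceded by Gaussian noise (Theorem 1). For uncoded messages we obtain the overlaps and the error rate, on average over the noise level and, for general attacks, with a pilot (Theorem 2). The errors vanish uniformly over all priors and channels.
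2. We solve the two-dimensional model of Ref. [3], in terms of the restoration problem without a watermark, at all but countably many noise levels (Theorem 3).
3. In the setting of Theorem 2, we show that one prior places every individual image on the Nishimori line, while losing nothing against subexponentially many competing decoders (Theorem 4).

The uniformity in the first result is what makes the third possible.

Several tools come from earlier work. We use adaptive interpolation [8, 16], in the Hamilton–Jacobi form of Ref. [10], and Lindeberg's method as applied to CDMA in Ref. [18]. We avoid concentration hypotheses by splitting the prior into self-averaging pieces, in the spirit of information-spectrum slicing [17]. The fixed-point step in Theorem 4 is the one behind Levin's neutral measure [19]. Competitive universal decoding was developed for block errors in Ref. [20], and our orthogonality condition is analogous to multiaccuracy in learning theory [21].

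Section 2 defines the models, and Sect. 3 states the RS solution. Section 4 treats AT stability and mismatch, and Sect. 5 concludes. The proofs of Theorems 1–3 are in the Appendices.

## 2. FORMULATION

A message $s\in\{\pm1\}^K$ is drawn from a prior $P$. We call it *uncoded* if $P$ is uniform. The spreading codes are the columns $\xi_k$ of an $N\times K$ matrix $\xi$ with independent entries, either all uniform on $\{\pm1\}$ or all standard Gaussian. The watermark is $w=\xi s/\sqrt K$.

The embedding rate $\beta=K/N$ stays in a fixed compact subset of $(0,\infty)$. The noise variance $\sigma^2$ lies in a fixed interval $\mathcal I=[b_0,b]$ with $0<b_0<b$, and we put $T=1+b$. The decoder knows $\xi$ and $\sigma$. We write $n$ and $g$ for standard Gaussian variables, $Dg$ for the standard Gaussian measure, and $\varphi_\tau$ for the density of $\mathcal N(0,\tau\mathbb 1)$ on $\mathbb R^N$.

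**Model A (arbitrary host).** The host $f\in\mathbb R^N$ has an arbitrary law $\pi$ and is independent of $(s,\xi,n)$. The decoder receives $\tilde f=f+w+\sigma n$. With $p_\tau=\pi*\varphi_\tau$, define

$$Z=\sum_xP(x)\,p_{\sigma^2}\big(\tilde f-\xi x/\sqrt K\big),\qquad h(\tau)=-\frac1N\int Dg\,\ln p_\tau(f+\sqrt\tau g).\tag{1}$$

The function $h$ depends on the individual image $f$. Its mean is the differential entropy per pixel of $f+\sqrt\tau g$.

**Model B (arbitrary host and attack).** The signal added to the host is

$$z=w+\omega+\sigma n,$$

where $\omega\sim\mathcal N(0,(b-\sigma^2)\mathbb 1)$ is an independent pilot pattern known to the decoder. The pilot is absent when $\sigma^2=b$, and $b$ may be arbitrarily small. The decoder receives the output $Y$ of an **arbitrary Markov kernel** $W(\cdot|z)$. Any host, together with any randomized attack on $f+z$ that has no access to $(s,\xi,\omega)$, defines such a kernel.

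Let $\nu_y$ be the law of the input given $Y=y$ when the input is $\mathcal N(0,T\mathbb 1)$. Relative to the output law for that input, the output for the input $\mathcal N(v,\tau\mathbb 1)$ has density

$$\rho_\tau(y|v)=\int\frac{\varphi_\tau(z'-v)}{\varphi_T(z')}\,\nu_y(dz').$$

For $0<\tau\le T$, define

$$Z=\sum_xP(x)\,\rho_{\sigma^2}\big(Y\,\big|\,\xi x/\sqrt K+\omega\big),\qquad h(\tau)=-\frac1N\int Dg\,\ln\rho_\tau\Big(Y\,\Big|\,(1-\tfrac\tau T)z+\sqrt{\tau(1-\tfrac\tau T)}\,g\Big).\tag{2}$$

Here $h$ depends on $(z,Y)$. In both models it is continuous, by dominated convergence. The inference problem of Model A is the case $Y=f+z$ of Model B, because $\omega$ can be subtracted.

The free energy is $F=N^{-1}\ln Z$. Brackets $\langle\cdot\rangle$ denote the posterior average, $x^1$ and $x^2$ are independent posterior samples, and

$$\hat x=\langle x\rangle,\qquad m_1=\frac{s\cdot x^1}K,\qquad q_{12}=\frac{x^1\cdot x^2}K,\qquad \mathrm{BER}_m=\frac12\Big(1-\frac{s\cdot\operatorname{sg}\hat x}K\Big).$$

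The function $\operatorname{sg}t=\max\{-1,\min\{1,Nt\}\}$ acts componentwise. It describes the usual bitwise decision, with near ties broken at random. This convention is needed only for continuity in Sect. 4.2; Theorems 2 and 3 also hold with the ordinary sign.

We write $A\simeq B$ if $\mathbb E\min\{1,|A-B|\}\le\varepsilon_N$, where $\varepsilon_N\to0$ depends only on $\mathcal I$ and the range of $\beta$. In particular, $\varepsilon_N$ does not depend on $P$, $\pi$ or $W$. Shannon entropy is denoted by $\mathsf H$, and $H(t)=\int_t^\infty Dg$.

## 3. RS SOLUTION

The message prior enters through a relative entropy and its Legendre transform:

$$i_s(r)=\frac1K\,\mathrm{KL}\Big(\mathcal N(\sqrt r s,\mathbb 1)\,\Big\|\,\sum_xP(x)\,\mathcal N(\sqrt r x,\mathbb 1)\Big),\qquad S(q)=\sup_{r\ge0}\Big[i_s(r)-\frac{r(1-q)}2\Big].$$

The RS potential is

$$\Phi(q)=h(\sigma^2+1-q)+\beta S(q),\qquad 0\le q\le1.\tag{3}$$

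**Theorem 1.** *In Models A and B, for every message prior and every $\sigma^2\in\mathcal I$,*

$$F\simeq-\min_{0\le q\le1}\Phi(q).$$

The right-hand side is random in general. This is necessary: an attack that erases the image with probability $1/2$ has no self-averaging free energy.

For uncoded messages, let $\hat q(q)$ be the inverse of

$$\mathsf m(\hat q)=\int Dg\,\tanh(\hat q+\sqrt{\hat q}\,g),$$

with $\hat q(1)=\infty$. The standard scalar identities [22] are $i_s'=(1-\mathsf m)/2$ and $\mathsf m'=\int Dg\,(1-\tanh^2)^2\in(0,1]$. Hence $S$ is strictly convex, with $S'(q)=\hat q(q)/2$.

Whatever $h$ is, the minimizer $q_*$ is then unique for all but countably many $\sigma$. To see this, use the variable $\tau=\sigma^2+1-q$. Suppose that $\sigma_1<\sigma_2$ had minimizers $\tau_1>\tau_2$. Exchanging them would keep both values of $q$ in $[0,1]$ and, by strict convexity, lower the sum of the two potentials. So the minimizers increase with $\sigma$, and only countably many $\sigma$ can have more than one. We write $\hat q_*=\hat q(q_*)$ and $\tau_*=\sigma^2+1-q_*$.

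**Theorem 2.** *Let the message be uncoded, and let $\sigma^2$ be uniformly distributed on $\mathcal I$. In Models A and B,*

$$\langle|m_1-q_*|\rangle\simeq0,\qquad\langle|q_{12}-q_*|\rangle\simeq0,\qquad\mathrm{BER}_m\simeq H\big(\sqrt{\hat q_*}\big).\tag{4}$$

Some pilot is needed in Model B, since an attack may hide the global sign of the message. Model A needs none.

For spatially homogeneous hosts, the average over $\sigma$ can be removed and the image can be treated as well. Let $\mathrm{BER}_R$ be the fraction of wrong pixels under optimal pixelwise decisions. Let $e_N(\tau)$ be the least possible mean pixel error for restoring $f$ from $f+\sqrt\tau g$.

**Theorem 3.** *Consider Model A with uncoded messages, $N=L^2$ and $K/N\to\beta$. Suppose that the host is either*

- *(a) a stationary ergodic $\{\pm1\}$-valued field on $\mathbb Z^2$, restricted to an $L\times L$ box; or*
- *(b) the zero-field nearest-neighbour Ising ferromagnet on that box, with any coupling and with free or periodic boundary conditions.*

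*Then $h$ converges in probability, locally uniformly, to a deterministic concave function $\bar h$. Define $\Phi$ using $\bar h$. For all but countably many $\sigma>0$, its minimizer $q_*$ is unique, and*

$$\mathbb E\,\mathrm{BER}_m\to H\big(\sqrt{\hat q_*}\big),\qquad\mathbb E\,\mathrm{BER}_R-e_N(\tau_*)\to0.$$

*Moreover,*

$$q_*=\mathsf m(\hat q_*),\qquad\hat q_*=\frac1\beta\Big(\frac1{\tau_*}-\frac{1-Q}{\tau_*^2}\Big),\tag{5}$$

*where $1-Q$ is the limiting minimum mean square error per pixel for restoring $f$ from $f+\sqrt{\tau_*}\,g$.*

Thus the watermark harms the image exactly as much as extra white noise of variance $1-q_*$. Equations (5) have the form of the matched saddle-point equations of Refs. [3, 4], and they remain valid at and below the critical temperature of the lattice prior. The informed decoder corresponds to $h(\tau)=\frac12\ln(2\pi e\tau)$, for which Eq. (3) gives Tanaka's formula.

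## 4. AT STABILITY AND RSB

### 4.1 Matched prior

For independent binary pixels, $\bar h$ is smooth. Put $\kappa^2=1/\tau_*$. Let $\overline R$ and $\overline r$ be the mean fourth powers of the posterior means of a pixel and of a message bit in their scalar channels. Differentiating twice gives

$$-2\bar h''=\kappa^4-2(1-Q)\kappa^6+(1-2Q+\overline R)\kappa^8,\qquad 2S''=\frac1{1-2q_*+\overline r}.$$

The condition $\Phi''(q_*)\ge0$ therefore reads

$$\beta\ge\big[\kappa^4-2(1-Q)\kappa^6+(1-2Q+\overline R)\kappa^8\big](1-2q_*+\overline r).$$

This is the AT condition for the Type III mode in Ref. [4]. The infinite-range prior is within relative entropy $o(N)$ of an equal mixture of two product priors related by a global flip, so it has the same $\bar h$ as they do. The global minimizer thus never violates the condition, which explains the stability observed in Ref. [4] for matched hyperparameters.

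### 4.2 Mismatched prior

We now let the decoder be ignorant of the host and the attack. A *scenario* is a channel $W_j$. It may describe one particular image, together with one particular attack, such as an additional noise whose level the decoder does not know. A prior $\pi$ on scenarios defines the Bayes decoder for the mixture $\sum_j\pi(j)W_j$. The quantities $Z$, $\hat x$, $h$ and $q_*$ are computed from this mixture, while the data come from a single $W_j$. We write $\mathbb E_{j,\sigma}$ for the expectation given $j$ and $\sigma$.

**Theorem 4.** *Let the message be uncoded, and let $\sigma^2$ be uniform on $\mathcal I$. Take*

- *any finite family $(W_j)_{j\in\mathcal J}$ with a common output space;*
- *any strictly positive prior $\pi_0$ on $\mathcal J$;*
- *any set $\mathcal D$ of estimators $d(\sigma,Y,\xi,\omega)\in[-1,1]^K$ with $\ln|\mathcal D|=o(N)$.*

*There is a prior $\pi_*\ge\pi_0/2$ whose decoder has the following properties in **every** scenario $j$.*

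*(i) The conclusions of Theorems 1 and 2 hold, with expectations that include the average over $\sigma$.*

*(ii) There is a function $\Gamma_j(\sigma)\ge0$ with mean $o(1)$ such that, for all $d\in\mathcal D$,*

$$\mathbb E_{j,\sigma}\mathrm{BER}_m\le\mathbb E_{j,\sigma}\frac12\Big(1-\frac{s\cdot d}K\Big)+\Gamma_j(\sigma),\tag{6}$$

$$\Big|\mathbb E_{j,\sigma}\big[\|s-d\|^2-\|s-\hat x\|^2-\|d-\hat x\|^2\big]\Big|\le K\,\Gamma_j(\sigma).\tag{7}$$

*The errors are uniform in $j$, in the family and in $\pi_0$. The same holds in Model A, with $\mathcal J$ any finite set of images and $h$ given by Eq. (1).*

For example, $\mathcal J$ may consist of all $2^N$ binary images. The set $\mathcal D$ may contain all infinite-range and lattice decoders with hyperparameters on a polynomial-size grid, and indeed every decoder described by at most $\sqrt N$ bits.

The proof uses the fact that a small amount of side information about the channel is useless. The following lemma is proved in Appendix B.3.

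**Lemma 1.** *Let the message be uncoded, and let $(Y,J)$ be the output of a channel, with $J$ discrete. Let $\hat x$ and $\hat x'$ be the posterior means without and with $J$. At fixed $\sigma$, put $A(\sigma^2)=\mathbb E\|\hat x\|^2/K$. Then $A$ is nonincreasing, and for $\sigma^2\in[b_0+\delta,b]$,*

$$\frac{\mathbb E\|\hat x'-\hat x\|^2}K\le A(\sigma^2-\delta)-A(\sigma^2)+\frac{C\sqrt{\mathsf H(J)/N}+o(1)}\delta,$$

*uniformly in the channel.*

**Proof of Theorem 4.** For a strictly positive prior $\pi$, define

$$\gamma(\pi,j,\sigma)=\max_{d\in\mathcal D\cup\{\hat x,\,\operatorname{sg}\hat x\}}\frac1K\big|\mathbb E_{j,\sigma}\,d\cdot(s-\hat x)\big|.$$

Let $\mathcal L(\pi,j)\ge0$ be the average over $\sigma$ of $\gamma$, plus the expectations in scenario $j$ of the four errors in Theorems 1 and 2, each truncated at 1.

*Step 1: every prior has a small average loss.* We claim that

$$\sum_j\pi(j)\,\mathcal L(\pi,j)\le\varepsilon\quad\text{for all }\pi,\tag{8}$$

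with $\varepsilon=o(1)$. For the four errors, this is Theorems 1 and 2 applied to the mixture channel.

For $\gamma$, fix $\sigma$ and draw $j$ from $\pi$. Let $J$ record the maximizing estimator $d_J$ and the sign of the expectation. Then $\mathsf H(J)\le\ln(2|\mathcal D|+4)=o(N)$, and

$$\sum_j\pi(j)\gamma(\pi,j,\sigma)=\frac{\mathbb E[\pm d_J\cdot(s-\hat x)]}K=\frac{\mathbb E[\pm d_J\cdot(\hat x'-\hat x)]}K\le\Big(\frac{\mathbb E\|\hat x'-\hat x\|^2}K\Big)^{1/2}.$$

Apply Lemma 1 and average over $\sigma^2$. The differences $A(\sigma^2-\delta)-A(\sigma^2)$ integrate to at most $\delta$. Letting $\delta\to0$ slowly proves Eq. (8).

*Step 2: continuity.* Changing each $\pi(j)$ by a factor between $e^{-\eta}$ and $e^{\eta}$ changes every $\rho_\tau$, or $p_\tau$, by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Hence $F$, the posterior and $h$ are continuous in $\pi$, the last uniformly in $\tau$. Since $\sigma$ is independent of $h$, the minimizer $q_*$ is almost surely unique, and so it is almost surely continuous at each given $\pi$. By dominated convergence, $\mathcal L(\cdot,j)$ is continuous on strictly positive priors.

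*Step 3: a fixed point.* For a probability vector $\lambda$ on $\mathcal J$, put $\pi_\lambda=(\lambda+\pi_0)/2$. Equation (8) gives $\sum_j\lambda(j)\mathcal L(\pi_\lambda,j)\le2\varepsilon$. Consider the closed sets

$$C_j=\{\lambda:\mathcal L(\pi_\lambda,j)\le2\varepsilon\}.$$

Every $\lambda$ lies in $C_j$ for some $j$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma [23] states that closed subsets of a simplex with this property have a common point $\lambda_*$. Take $\pi_*=\pi_{\lambda_*}$. This proves (i), and shows that $\gamma(\pi_*,j,\cdot)$ has mean $o(1)$ for every $j$.

*Step 4: comparison.* The bracket in Eq. (7) equals $-2(d-\hat x)\cdot(s-\hat x)$, whose mean is at most $4K\gamma$ in absolute value. Also, in scenario $j$,

$$\mathbb E\,s\cdot d\le\mathbb E\,\hat x\cdot d+K\gamma\le\mathbb E\,\hat x\cdot\operatorname{sg}\hat x+K\gamma+K/N\le\mathbb E\,s\cdot\operatorname{sg}\hat x+2K\gamma+K/N.$$

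So (ii) holds with $\Gamma_j=4\gamma+1/N$. ∎

Theorem 4 also puts a price on RSB. In Model A, $q_*$ is deterministic given $f$ and $\sigma$. Combine Eq. (7) with (i) and the bound $\big|\|d\|^2-\|\hat x\|^2\big|\le2\sqrt K\|d-\hat x\|$. For every image $f\in\mathcal J$ and every $d\in\mathcal D$, this gives

$$\frac1K\mathbb E_{f,\sigma}\big[\|s-d\|^2-\|s-\hat x\|^2\big]\ge\frac14\operatorname{Var}_{f,\sigma}\Big(\frac{\|d\|^2}K\Big)-o(1),\tag{9}$$

where the error is small on average over $\sigma$.

If $d$ is the posterior mean of a mismatched decoder, then $\|d\|^2/K$ is that decoder's $\langle q_{12}\rangle$. Failure of this quantity to self-average is a standard signature of RSB [24]. A decoder that shows this signature on some image is therefore strictly beaten there, in mean square error, by an RS decoder that is asymptotically no worse on any image.

## 5. CONCLUSION

The matched RS solution of the watermarking model does not depend on the infinite-range prior or on the attack being white noise. Once some Gaussian noise is present, an arbitrary host and attack enter only through the function $h$. This solves the two-dimensional Ising model of Ref. [3] in terms of ordinary image restoration. The result is uniform enough to support a fixed-point argument, which shows that RSB of the message overlaps can be removed for all images at once. In the sense of Theorem 4, this costs no accuracy.

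Two problems remain open here. We have not computed the free energy of a fixed mismatched decoder inside its AT-unstable region. We also give no efficient way to construct $\pi_*$ or to evaluate its posterior.

## Appendix A: Derivation of the free energy

Constants $C$ and errors $o(1)$ are uniform in $P$, $\pi$, $W$ and $\sigma$. Matrix norms are Frobenius norms. Since $(\ln X)_-\le1/X$, we have

$$X>0,\ \ \mathbb EX^{-1}\le1\quad\Longrightarrow\quad\mathbb E(\ln X)_-\le1,\qquad\mathbb E|\ln X|\le\mathbb E\ln X+2.\tag{A1}$$

### A.1 A filtering lemma

**Lemma 2.** *Let $B_\lambda$ be a vector Brownian motion on a bounded interval. Let $Z_\lambda=Z(\lambda,B_\lambda)$ be a positive mean-one martingale, where the smooth function $Z$ may depend on data independent of $B$. Work under the law tilted by $Z$, and put $M=\nabla\ln Z$. Suppose that $\mathbb E\|M_\lambda\|^2\le CN$ and $\sup_\lambda\mathbb E\|\nabla M_\lambda\|^2<\infty$. Then*

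$$\frac{d}{d\lambda}\mathbb E\ln Z=\frac12\mathbb E\|M\|^2,\qquad\frac{d}{d\lambda}\mathbb E\|M\|^2=\mathbb E\|\nabla M\|^2,\tag{A2}$$

*and, integrating over those $\lambda$ for which the quotient is defined,*

$$\int\mathbb E\left|\frac{\ln Z_{\lambda\pm\delta}-\ln Z_\lambda}{\pm\delta N}-\frac{\|M_\lambda\|^2}{2N}\right|d\lambda\le C\Big(\sqrt\delta+\frac1{\sqrt{\delta N}}\Big).\tag{A3}$$

**Proof.** By Girsanov's theorem, $\tilde B=B-\int M\,d\lambda$ is a Brownian motion. Itô's formula gives

$$d\ln Z=M\cdot d\tilde B+\tfrac12\|M\|^2d\lambda,\qquad dM=\nabla M\,d\tilde B.$$

This proves Eq. (A2). Over an interval of length $\delta$, the stochastic integral in $\ln Z$ has $L^2$ norm at most $C\sqrt{\delta N}$. For $\lambda'$ between $\lambda$ and $\lambda\pm\delta$, the martingale property of $M$ gives

$$\mathbb E\big|\|M_{\lambda'}\|^2-\|M_\lambda\|^2\big|\le C\sqrt N\,\big|\mathbb E\|M_{\lambda\pm\delta}\|^2-\mathbb E\|M_\lambda\|^2\big|^{1/2}.$$

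The increments of the monotone function $\mathbb E\|M\|^2$ integrate to at most $CN\delta$. The Cauchy–Schwarz inequality now gives Eq. (A3). ∎

### A.2 Interpolation

Fix an integer $r_{\max}\ge2+4/(\beta b_0)$, on which constants may now depend. Let

$$\Omega=\{p=(t,a,r)\in[0,\infty)^3:\ t\le1,\ \Delta\ge b_0/2,\ r\le r_{\max}\},\qquad\Delta=T-t-a.$$

Under a reference law, let $\Xi_t\in\mathbb R^{N\times K}$, $\omega_a\in\mathbb R^N$ and $V_r\in\mathbb R^K$ be independent Brownian motions. For **any joint law** $\Pi$ on $\{\pm1\}^K\times\mathbb R^N$, define

$$L_p(x,z')=\frac{\varphi_\Delta(z'-\Xi_tx/\sqrt K-\omega_a)}{\varphi_T(z')}\,e^{V_r\cdot x-rK/2},\qquad Z_p=\int L_p\,d\Pi,\qquad\ell_p=\frac{\ln Z_p}N.$$

In the interpolating model, $(s,z)$ is drawn from $\Pi$, and the observations $(\Xi_t,\omega_a,V_r)$ have density $L_p(s,z)$. Given $(s,z)$, they are Gaussian with covariance at most $C\mathbb 1$.

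Because $\|x\|^2=K$, the function $L_p$ solves the backward heat equation in each of the three directions. So $Z_p$ is a martingale in each of them. With $u=(z'-\Xi_tx/\sqrt K-\omega_a)/\Delta$, the three gradients of $\ln Z_p$ are

$$\langle ux^\top\rangle/\sqrt K,\qquad\langle u\rangle,\qquad\langle x\rangle.$$

Put $\bar F(p)=\mathbb E\ell_p$, $\phi(a)=\bar F(0,a,0)$ and $\psi(r)=\bar F(0,0,r)$. The following two quantities measure the failure of self-averaging and of additivity:

$$\eta_1=\int_\Omega\mathbb E|\ell_p-\bar F(p)|\,dp,\qquad\eta_2=\sup_{a,r}|\bar F(0,a,r)-\phi(a)-\psi(r)|.$$

**Lemma 3.** *There is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that, if $\|z\|^2\le2TN$ on the support of $\Pi$ and $a_0\in[0,b-b_0]$, then*

$$\Big|\bar F(1,a_0,0)-\max_{0\le q\le1}\Big\{\phi(a_0+q)+\min_{0\le r\le r_{\max}}\Big[\psi(r)-\frac{\beta qr}2\Big]\Big\}\Big|\le\eta_2+\varpi(\eta_1+1/N).$$

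**Proof.** Compact support justifies all differentiations. Subscripts on $\bar F$ denote partial derivatives. Equation (A2) gives

$$\bar F_t=\frac{\mathbb E\langle(u^1\cdot u^2)\,q_{12}\rangle}{2N},\qquad\bar F_a=\frac{\mathbb E\langle u^1\cdot u^2\rangle}{2N},\qquad\bar F_r=\frac\beta2\mathbb E\langle q_{12}\rangle.$$

Each gradient $\nabla_i\ln Z$ is a ratio of reference martingales, so it is a martingale in every direction $j$ under the tilted law. Therefore

$$\partial_j\partial_i\bar F=\frac1{2N}\mathbb E\|\nabla_j\nabla_i\ln Z\|^2\ge0.\tag{A4}$$

In particular, $\phi$ and $\psi$ are convex. A posterior sample of $u$ has the law of the true $u$, which given $z$ is $\mathcal N(z/T,(\Delta^{-1}-T^{-1})\mathbb 1)$. Hence $0\le\bar F_t,\bar F_a\le2/b_0$, $0\le\bar F_r\le\beta/2$, and $\mathbb E\|u\|^4\le CN^2$.

*The approximate equation.* Define $\mathrm{err}=\bar F_t-(2/\beta)\bar F_a\bar F_r$. By the Cauchy–Schwarz inequality, $|\mathrm{err}|\le C\operatorname{Var}(q_{12})^{1/2}$, where the variance is taken under $\mathbb E\langle\cdot\rangle$.

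Let $\Sigma$ be the posterior covariance of $x$. The thermal variance of $q_{12}$ is

$$K^{-2}\big(\|\Sigma\|^2+2\langle x\rangle^\top\Sigma\langle x\rangle\big)\le3\|\Sigma\|/K,\tag{A5}$$

and Eq. (A2) gives $\int\mathbb E\|\Sigma\|^2dr\le K$. Next, apply Eq. (A3) in the $r$ direction, where $\|M\|^2=K\langle q_{12}\rangle$. On $\Omega'=\Omega\cap\{r\le r_{\max}-1\}$ it yields

$$\int_{\Omega'}\mathbb E\big|\langle q_{12}\rangle-\mathbb E\langle q_{12}\rangle\big|\,dp\le C\Big(\sqrt\delta+\frac1{\sqrt{\delta N}}+\frac{\eta_1}\delta\Big).$$

Thus $\int_{\Omega'}|\mathrm{err}|\,dp\to0$ as $\eta_1+1/N\to0$.

*The path.* Let $k:[0,r_{\max}]\to[0,1]$ be nondecreasing and $C^1$. For $0\le\lambda\le1$, solve

$$t=1-\lambda,\qquad\dot r=(2/\beta)\bar F_a,\qquad\dot a=k(\dot r),$$

starting from $(a,r)\in[a_0,a_0+\delta]\times[0,\delta]$ with $\delta\le\min\{1,b_0/2\}$. The path stays in $\Omega'$, because $\Delta$ does not decrease and $\dot r\le4/(\beta b_0)$.

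By Eq. (A4), the vector field has nonnegative divergence in $(a,r)$. The flow is therefore injective with Jacobian at least 1. So for some starting point, the integral of $|\mathrm{err}|$ along the path is at most $\delta^{-2}\int_{\Omega'}|\mathrm{err}|$.

Along the path, $d\bar F/d\lambda=\frac\beta2\dot a\dot r-\mathrm{err}$. Up to an error $\eta_2+C\delta+\delta^{-2}\int_{\Omega'}|\mathrm{err}|$, we conclude that $\bar F(1,a_0,0)$ equals

$$\phi\Big(a_0+\int_0^1\dot a\Big)+\psi\Big(\int_0^1\dot r\Big)-\frac\beta2\int_0^1\dot a\dot r.\tag{A6}$$

The constant choice $k\equiv q$ gives the required lower bound for each $q$. For the upper bound, take $k=(2/\beta)\psi'$. By Jensen's inequality, Eq. (A6) is at most

$$\int_0^1\Big[\phi(a_0+\dot a)+\psi(\dot r)-\frac\beta2\dot a\dot r\Big]d\lambda.$$

With this $k$, the value $r=\dot r$ minimizes the convex function $\psi(r)-\beta\dot ar/2$. The integrand is therefore at most the maximum in the statement. Letting $\delta\to0$ slowly finishes the proof. ∎

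### A.3 Proof of Theorem 1 for Gaussian codes

For Gaussian $\xi$, the input $z$ is $\mathcal N(0,T\mathbb 1)$ and independent of $s$. Given $Y$, Model B is the interpolating model with $\Pi=P\otimes\nu_Y$ at $p_0=(1,b-\sigma^2,0)$. Expectations now include $Y$.

Put $G_p=\mathbb E[\ell_p\,|\,s,z,Y]$. The true $u$ is $\mathcal N(0,\mathbb 1/\Delta)$, so $\mathbb E\|\nabla\ln Z_p\|^2\le CN$. The Gaussian Poincaré inequality gives the first estimate below. Equations (A1) and (A2), applied to $Z_{p'}/Z_p$, give the second:

$$\mathbb E|\ell_p-G_p|\le\frac C{\sqrt N},\qquad\mathbb E|G_{p'}-G_p|\le C|p'-p|+\frac2N\quad(p\le p'\text{ coordinatewise}).\tag{A7}$$

Since $G_0=0$, it follows that $\mathbb E|G_p|\le C$. At $t=0$ the partition function factorizes, and

$$G_{(0,a,r)}=-h(T-a)+\beta\,[r/2-i_s(r)].\tag{A8}$$

We need two monotonicity properties. First, $i_s$ is nondecreasing, by the data-processing inequality. Second,

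$$h(\tau)-\ln\tau\ \text{ is nonincreasing whenever }\|z\|^2\le2TN.\tag{A9}$$

To prove this, write

$$h(\tau)=\mathcal K(\tau)-\frac12\Big[\ln\frac T\tau+\Big(1-\frac\tau T\Big)\Big(\frac{\|z\|^2}{TN}-1\Big)\Big].$$

Here $N\mathcal K(\tau)$ is the relative entropy between the law of $\omega_{T-\tau}$ given $z$ and its mixture over $\nu_Y$. It is nonincreasing in $\tau$ by data processing. The remaining term has derivative at most $1/\tau$.

*Splitting the prior.* Fix a small $\epsilon$ with $1/\epsilon\in\mathbb N$. Let $J$ record the indicator of $\|z\|^2\le2TN$ and the integers $\lfloor G_p/\epsilon\rfloor$ at the finitely many grid points $p\in\Omega\cap\epsilon\mathbb Z^3$. Integer variables with bounded absolute means have bounded entropy, so $\mathsf H(J)\le C_\epsilon$.

Given $(Y,J)$, we again have an interpolating model. Its prior $\Pi^J$ is the conditional law of $(s,z)$, which need not be a product. By Bayes' rule,

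$$\frac{Z_p^J}{Z_p}=\frac{\mathbb P(J\,|\,Y,\Xi_t,\omega_a,V_r)}{\mathbb P(J\,|\,Y)},\qquad\text{hence}\qquad\mathbb E|\ell_p^J-\ell_p|\le\frac{2\mathsf H(J)}N=o(1).$$

Let $\bar F^J(p)=\mathbb E[\ell^J_p\,|\,Y,J]$. Round $p$ down to the grid and use Eq. (A7). This shows that $\ell_p$ and $\ell_p^J$ are within $C\epsilon+o(1)$, in $L^1$, of a function of $J$. Consequently,

$$\mathbb E|\ell_p^J-\bar F^J(p)|+\mathbb E|\ell_p-\bar F^J(p)|\le C\epsilon+o(1),\qquad\mathbb E\eta_1\le C\epsilon+o(1).$$

At a grid point, $G_p$ is within $\epsilon$ of $\mathbb E[G_p|Y,J]$, which differs from $\bar F^J(p)$ by $o(1)$ in $L^1$. So with probability $1-o(1)$, we have both $\|z\|^2\le2TN$ and $|G_p-\bar F^J(p)|\le2\epsilon$ at every grid point.

On this event $\bar F^J$ is $C$-Lipschitz, so Eq. (A8) gives $\eta_2\le C\epsilon$. The two monotonicity properties extend the comparison from the grid to all $\tau\in[b_0,T]$ and $r\le r_{\max}$:

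$$|\phi^J(T-\tau)+h(\tau)|\le C\epsilon,\qquad\big|\psi^J(r)-\beta[r/2-i_s(r)]\big|\le C\epsilon.$$

Apply Lemma 3 to $\Pi^J$, and let $N\to\infty$ and then $\epsilon\to0$. We obtain $F\simeq-\min\Phi^\circ$, where $\Phi^\circ$ is $\Phi$ with the supremum in $S$ restricted to $r\le r_{\max}$.

*Removing the cutoff.* With probability at least $1-(2/e)^K$, we have $i_s\le-K^{-1}\ln P(s)\le1$. Then $\Phi^\circ=\Phi$ for $q\le q_0=1-2/r_{\max}$. For $q>q_0$, Eq. (A9) and the monotonicity of the restricted $S$ give

$$\Phi^\circ(q)\ge\Phi(q_0)-\frac2{b_0r_{\max}}.$$

Since $\Phi^\circ\le\Phi$, letting $r_{\max}\to\infty$ proves the theorem in Model B.

*Model A.* Take $Y=f+z$, so that $\rho_\tau(y|v)=p_\tau(y-v)/p_T(y)$. The partition functions in Eqs. (1) and (2) differ by the factor $p_T(Y)$. Let $\tilde h$ be the function $h$ of Eq. (1), plus $N^{-1}\ln p_T(Y)$.

The vector $Y-\omega_{T-\tau}$ has the form $f+\sqrt\tau g$ with $g$ independent of $f$. The gradient of $\ln p_\tau(f+\sqrt\tau g)$ with respect to $g$ is minus a conditional expectation of $g$, so its mean square is at most $N$. By the Poincaré inequality and Eq. (A7), $\tilde h(\tau)=-G_{(0,T-\tau,0)}+o(1)$ in $L^1$.

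Moreover, the function in Eq. (1) equals $N^{-1}\mathrm{KL}(\mathcal N(f,\tau\mathbb 1)\|p_\tau)+\frac12\ln(2\pi e\tau)$. So $\tilde h$ satisfies Eq. (A9), by data processing. These are the only two properties of $h$ used above, and the same proof applies to $\tilde h$.

### A.4 Binary codes

Let $\chi(t)=t^2/(1+t^2)$, and put $\Psi=\chi(F+\min\Phi)$. At fixed $\sigma$, the quantity $\min\Phi$ is a function of $(s,z,Y)$. For a deterministic matrix $\xi$, let $\Theta(\xi)=\mathbb E[\Psi\,|\,\xi]$, written as an integral over $(s,\omega,z,Y)$. The matrix enters this integral only through $F$ and the density $\varphi_{\sigma^2}(z-w-\omega)$.

Let $\partial=\partial/\partial\xi_{\mu k}$, and let $\mathrm{He}_l$ denote the Hermite polynomials. Then

$$\frac{\partial^l\varphi_{\sigma^2}}{\varphi_{\sigma^2}}=\Big(\frac{s_k}{\sigma\sqrt K}\Big)^l\mathrm{He}_l(n_\mu).$$

The ratio $\partial^lZ/Z$ is the posterior mean of this expression. Both therefore have every fixed $L^p$ norm of order $K^{-l/2}$, uniformly in $\xi$. It follows that $\partial^l\Psi$ has every such norm of order $N^{-1}K^{-l/2}$ for $1\le l\le5$. Leibniz's rule gives

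$$|\partial^5\Theta|\le CK^{-5/2},\qquad\partial^4\Theta=\sigma^{-4}K^{-2}\,\mathbb E[\mathrm{He}_4(n_\mu)\Psi\,|\,\xi]+O(N^{-1}K^{-2}).$$

Since $\sum_\mu\mathrm{He}_4(n_\mu)$ has $L^2$ norm $\sqrt{24N}$, we obtain $\big|\sum_{\mu,k}\partial^4\Theta\big|\le CN^{-1/2}$ for every $\xi$.

Now let each entry of $\xi$ independently be binary with probability $\lambda$, and Gaussian otherwise. The first three moments of the two laws agree, and their fourth moments differ by 2. Taylor's formula gives

$$\frac d{d\lambda}\mathbb E\Theta=-\frac1{12}\mathbb E\sum_{\mu,k}\partial^4\Theta+O(NK\cdot K^{-5/2})=O(N^{-1/2}).$$

Thus $\mathbb E\Psi=o(1)$ for binary codes as well, which completes the proof of Theorem 1. ∎

## Appendix B: Overlaps and message errors

Here the message is uncoded. Write $z=w+\omega_b$ for a Brownian motion $\omega_a$, and take $\omega=\omega_{b-\sigma^2}$. Then $z$, $Y$ and $h$ do not change with $\sigma$. In Model A we use $\tilde h$, which has the same minimizer $q_*$. Unless stated otherwise, $\sigma^2$ is uniform on $\mathcal I$.

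### B.1 The cavity field

Hide the first two spreading codes. Let $\mathcal C$ denote the remaining data $(\sigma,Y,\omega,\xi_3,\dots,\xi_K)$, and let $Z^c$ be the average of $Z$ over $\xi_1$ and $\xi_2$. Define

$$\zeta_k=s_k\xi_k,\qquad c=\frac{\zeta_1+\zeta_2}{\sqrt K},\qquad u=\frac n\sigma,\qquad\hat u=\mathbb E[u|\mathcal C],\qquad\hat q_N=\frac{\|\hat u\|^2}K.$$

At fixed $\sigma$, the mean of $\ln(Z/Z^c)$ is the conditional mutual information between $Y$ and the two hidden codes. It is at most

$$I(c;c+\sigma n)\le\frac N2\ln\Big(1+\frac2{K\sigma^2}\Big)\le C.$$

By Eq. (A1) and Theorem 1, $N^{-1}\ln Z^c\simeq-\mathcal E(\sigma^2)$, where $\mathcal E(\sigma^2)=\min\Phi$.

Lemma 2 applies to $Z^c$ in the variable $a=b-\sigma^2$, with $M=\hat u$ and $\nabla M=\operatorname{Cov}(u|\mathcal C)-\mathbb 1/\sigma^2$. Equation (A2) gives $\mathbb E\|\operatorname{Cov}(u|\mathcal C)\|^2\le CN$. For two conditionally independent copies of $u$, it follows that

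$$u^1\cdot u^2/K\simeq\hat q_N,\qquad u\cdot\hat u/K\simeq\hat q_N.\tag{B1}$$

By Eq. (A3), both quotients $[\mathcal E(\sigma^2\pm\delta)-\mathcal E(\sigma^2)]/(\pm\delta)$ differ from $\beta\hat q_N/2$ by errors that vanish in probability as $N\to\infty$ and then $\delta\to0$. On the other hand, keeping $\tau_*$ fixed in the minimization gives

$$\frac{\mathcal E(\sigma^2+\delta)-\mathcal E(\sigma^2)}\delta\le\frac\beta2\hat q(q_*+\delta),\qquad\frac{\mathcal E(\sigma^2)-\mathcal E(\sigma^2-\delta)}\delta\ge\frac\beta2\hat q(q_*-\delta),$$

whenever the arguments of $\hat q$ lie in $[0,1)$. Since $\mathsf m$ is increasing and 1-Lipschitz, we obtain $q_*-\delta\le\mathsf m(\hat q_N)\le q_*+\delta$, up to the same errors. When an argument is out of range, the corresponding bound is trivial. Hence

$$\mathsf m(\hat q_N)\simeq q_*.\tag{B2}$$

### B.2 Proof of Theorem 2

Let $\mathbb E_0$ denote the prior average over $\zeta=(\zeta_1,\zeta_2)$. Call a vector $v$ *good* if $\sum_\mu v_\mu^4\le C_1N$, for a large constant $C_1$. For good $v_1,v_2$ and bounded $\lambda\ge0$, a Taylor expansion at each pixel gives

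$$\ln\mathbb E_0\exp\Big[\frac{v_1\cdot\zeta_1+v_2\cdot\zeta_2}{\sqrt K}-\lambda\|c\|^2\Big]=\frac{\|v_1\|^2+\|v_2\|^2}{2K}-\frac{2\lambda}\beta+O(1/N).\tag{B3}$$

Indeed, odd terms vanish by symmetry, and the remainder at pixel $\mu$ is $O((1+v_{1\mu}^4+v_{2\mu}^4)/K^2)$.

Put $v=(c+\sigma n)/\sigma^2$. Then $\|v-u\|$ is bounded in probability, so Eq. (B1) also holds with $v$ in place of $u$. By the law of large numbers and Jensen's inequality, $v$ and $\hat u$ are good with probability $1-o(1)$.

Let $\mathcal B$ consist of $\mathcal C$, $v$ and $s_3,\dots,s_K$. These variables determine $z$. Given $\mathcal B$, the density of $\zeta$ relative to its prior is therefore

$$\Lambda_v(\zeta)\propto\exp\big[v\cdot c-\|c\|^2/(2\sigma^2)\big].$$

Given only $\mathcal C$, the density is $\bar\Lambda=\mathbb E[\Lambda_v|\mathcal C]$. We compare it with the normalized density $\Lambda^0\propto\exp(\hat u\cdot c)$. For good vectors, Eq. (B3) gives, up to $O(1/N)$,

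$$\mathbb E_0\Lambda_v\Lambda_{v'}=e^{2v\cdot v'/K},\qquad\mathbb E_0\Lambda_v\Lambda^0=e^{2v\cdot\hat u/K},\qquad\mathbb E_0(\Lambda^0)^2=e^{2\hat q_N}.$$

The exponents are bounded. Restrict the mixture $\bar\Lambda$ to good $v$, and expand its squared $L^2$ distance from $\Lambda^0$. By Eq. (B1), this distance tends to zero in probability. The discarded part has mass $o(1)$, so $\mathbb E_0|\bar\Lambda-\Lambda^0|\simeq0$.

The bits $(s_1,s_2)$ are uniform and independent of $(\zeta,\mathcal B)$. Their posterior given all the data is thus proportional to $\bar\Lambda(x_1\xi_1,x_2\xi_2)$. Replacing $\bar\Lambda$ by $\Lambda^0$ changes the joint law of $(s_1,s_2,\xi_1,\xi_2)$ given $\mathcal C$ by $o(1)$ in total variation. It therefore changes this posterior by $o(1)$ in mean. Under $\Lambda^0$ the posterior is a product measure. Consequently,

$$s_k\hat x_k\simeq\tanh\big(\hat u\cdot\zeta_k/\sqrt K\big)\quad(k=1,2),\qquad\langle x_1x_2\rangle\simeq\hat x_1\hat x_2.\tag{B4}$$

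Equation (B3) also gives the joint moment generating function of the two fields $\hat u\cdot\zeta_k/\sqrt K$, given $\mathcal B$. By Eq. (B1), they are asymptotically independent Gaussians with mean and variance $\hat q_N$.

For a continuous function $\chi$ on $[-1,1]$, put

$$X_k=\chi(s_k\hat x_k)-\int Dg\,\chi\big(\tanh(\hat q_*+\sqrt{\hat q_*}\,g)\big).$$

The integral is uniformly continuous in $q_*\in[0,1]$. Equations (B2) and (B4) therefore imply $\mathbb EX_1X_2=o(1)$. The $X_k$ are exchangeable, so $K^{-1}\sum_kX_k\simeq0$. Taking $\chi(t)=t^2$ and $\chi(t)=|t|$ gives

$$\langle q_{12}\rangle\simeq q_*,\qquad\frac1K\sum_k|\hat x_k|\simeq1-2H\big(\sqrt{\hat q_*}\big).$$

By Eq. (B4) and exchangeability, the posterior covariance satisfies $\mathbb E\|\Sigma\|^2=o(K^2)$. Equation (A5) then shows that $q_{12}$ concentrates around $\langle q_{12}\rangle$. So does $m_1$, because $s$ is itself a posterior sample given the data. Finally, given the data, $\mathrm{BER}_m$ has mean $\frac12(1-K^{-1}\sum_k|\hat x_k|)+O(1/N)$ and variance at most $\|\Sigma\|/K$. This proves Eq. (4). ∎

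### B.3 Proof of Lemma 1

Primes refer to the channel with output $(Y,J)$. The ratio $Z'^c/Z^c$ equals $\mathbb P(J|\mathcal C)$, up to a factor that depends only on $(Y,J)$. Equation (A2) gives

$$\frac12\int_{\mathcal I}\mathbb E\|\hat u'-\hat u\|^2\,d\sigma^2=\mathsf H(J|\mathcal C)\big|_{\sigma^2=b}-\mathsf H(J|\mathcal C)\big|_{\sigma^2=b_0}\le\mathsf H(J).$$

Hence $\mathbb E|\hat q_N'-\hat q_N|\le C\sqrt{\mathsf H(J)/N}$. By Theorem 2 and Eq. (B2), applied to both channels,

$$\int_{\mathcal I}(A'-A)\,d\sigma^2\le C\sqrt{\mathsf H(J)/N}+o(1).$$

At fixed $\sigma$, we have $A'-A=\mathbb E\|\hat x'-\hat x\|^2/K\ge0$. Both $A$ and $A'$ are nonincreasing, because a weaker pilot can be simulated from a stronger one by a Brownian bridge. Therefore

$$A'(\sigma^2)\le\frac1\delta\int_{\sigma^2-\delta}^{\sigma^2}A'\le A(\sigma^2-\delta)+\frac1\delta\int_{\mathcal I}(A'-A),$$

which proves the lemma. ∎

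## Appendix C: Stationary hosts and image restoration

We prove Theorem 3. Write $Y_\tau=f+\sqrt\tau g$.

### C.1 Convergence of $h$

Tile the box by $l\times l$ blocks, and define $h^{(l)}$ using a prior with independent blocks.

In case (a), use the product of the block marginals. The entropy per pixel of $Y_\tau$ converges, by subadditivity. So the relative entropy per pixel between the true and the block laws of $Y_\tau$ vanishes as $L\to\infty$ and then $l\to\infty$. By Eq. (A1), so does $\mathbb E|h-h^{(l)}|$.

In case (b), delete the bonds between blocks. This changes the logarithm of the prior by $O(N/l+L)$, which gives the same conclusion.

Average $h^{(l)}$ over the $l^2$ shifts of the tiling. Up to $o(1)$, the result is the spatial average of a bounded local function of $f$. In case (a) it converges to a constant, by the ergodic theorem.

In case (b) the local function is even under $f\mapsto-f$. Every limit point of the spatially averaged finite-volume laws is a translation-invariant Gibbs state. By the Aizenman–Higuchi theorem [25], every Gibbs state of this model is a mixture of the ergodic plus and minus states. These two states agree on even functions, so the spatial average again converges to a constant.

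Thus $h(\tau)\to\bar h(\tau)$ in $L^1$. For bounded pixels, differentiating Eq. (1) shows that $h$ is locally Lipschitz, uniformly in $N$, $\pi$ and $f$. The convergence is therefore locally uniform.

### C.2 The message

De Bruijn's identity and the I-MMSE relation [22] give

$$2\,\frac{d}{d\tau}\mathbb Eh=\frac1\tau-\frac{\mathrm{mmse}_N(\tau)}{\tau^2},\tag{C1}$$

where $\mathrm{mmse}_N$ is the restoration error per pixel. This quantity is the Fisher information per pixel of $Y_\tau$. It is nonincreasing and at least $1/(1+\tau)$. So $\bar h$ is concave, with locally bounded positive slopes.

Since $S'(0)=0$ and $S'(1)=\infty$, every minimizer is interior. A concave function plus a smooth one cannot have a minimum at a kink, so $\bar h$ is differentiable at $\tau_*$. Stationarity and Eq. (C1) now give Eq. (5).

The function $\mathcal E(\sigma^2)=\min\Phi$ is concave, being a minimum of concave functions. We exclude the countably many $\sigma$ at which the minimizer is not unique or $\mathcal E$ is not differentiable.

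Apply Theorem 2 on $[\sigma^2-\delta,\sigma^2]$ and on $[\sigma^2,\sigma^2+\delta]$. As $N\to\infty$ and then $\delta\to0$, the minimizers on these intervals tend to $q_*$. The optimal mean error and the function $A$ are monotone in $\sigma$. Hence $\mathbb E\,\mathrm{BER}_m\to H(\sqrt{\hat q_*})$, and $A(\sigma^2-\delta)-A(\sigma^2)\to0$ in the same order of limits.

### C.3 The image

We probe the pixel marginals with sparse side information. Fix $\vartheta\in(0,1)$. Obtain $\varsigma$ from $f$ by flipping each pixel independently with probability $(1-\vartheta)/2$. Let the set $\mathcal A$ contain each pixel independently with probability $\epsilon$, and put $J=(\mathcal A,\varsigma_{\mathcal A})$. Then $\mathsf H(J)/N\to0$ as $\epsilon\to0$.

*Step 1: comparison of entropies.* For fixed $\delta>0$ and sufficiently small $\epsilon$, we claim that

$$\mathsf H(J|Y_{\tau_*-\delta})-o(N)\le\mathsf H(J|\tilde f,\xi)\le\mathsf H(J|Y_{\tau_*})+o(N).\tag{C2}$$

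Apply Theorem 1 to $\pi$ and to $\pi(\cdot|J)$, and call the finite-$N$ potentials $\Phi_N$ and $\Phi_N^J$. Their difference is $\Phi_N-\Phi^J_N=\imath(\sigma^2+1-q)$, where

$$\imath(\tau)=\frac1N\mathbb E\Big[\ln\frac{\mathbb P(J|Y_\tau)}{\mathbb P(J)}\,\Big|\,f,J\Big].$$

Subtracting the two conclusions gives

$$\frac1N\ln\frac{\mathbb P(J|\tilde f,\xi)}{\mathbb P(J)}\simeq\min\Phi_N-\min\Phi_N^J.$$

Both sides, and $\imath$, are bounded in absolute value by $\frac{|\mathcal A|}N\ln\frac{1+\vartheta}{1-\vartheta}$. We may therefore take expectations.

The right-hand side is at least $\imath(\tau_*)-o(1)$ in probability. It is at most the value of $\imath$ at the minimizer of $\Phi_N^J$. For small $\epsilon$, that minimizer has $\tau\ge\tau_*-\delta$ with probability $1-o(1)$.

For $\tau'<\tau$, realize $Y_\tau$ as a noisier version of $Y_{\tau'}$. Equation (A1) then gives $\mathbb E(\imath(\tau)-\imath(\tau'))_+\le1/N$. Since $\imath$ is uniformly Lipschitz, its value at the minimizer is at most $\imath(\tau_*-\delta)+o(1)$. This proves Eq. (C2).

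*Step 2: from entropies to marginals.* Let $O$ be any of the three observations in Eq. (C2). Let $\hat f$ and $\hat f'$ be the posterior means of $f$ given $O$ and given $(O,J)$. Write $\mathsf h(t)$ for the entropy of a $\pm1$ variable with mean $t$, and put

$$\mathcal H(O)=\frac1N\sum_\mu\mathbb E\,\mathsf h(\vartheta\hat f_\mu).$$

By the chain rule, $\mathsf H(\varsigma_{\mathcal A}|\mathcal A,O)$ is $\epsilon$ times the sum over $\mu$ of the entropy of $\varsigma_\mu$ given $O$ and the part of $J$ preceding $\mu$. Therefore

$$\Big|\frac{\mathsf H(\varsigma_{\mathcal A}|\mathcal A,O)}{\epsilon N}-\mathcal H(O)\Big|\le C_\vartheta\Big(\frac{\mathbb E\|\hat f'-\hat f\|^2}N\Big)^{1/2}.\tag{C3}$$

*Step 3: stability.* We show that the right-hand side of Eq. (C3) vanishes as $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$.

Let $v$ be the noise variance of $O$, and let $\hat u$ now denote the posterior mean of the noise divided by $v$. For the two kinds of observation,

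$$\hat f=Y_v-v\hat u,\qquad\hat f=\tilde f-\xi\hat x/\sqrt K-v\hat u.$$

The function $U(v)=\mathbb E\|\hat u\|^2/N$ is nonincreasing. It is twice the derivative of the differential entropy per pixel of the observation, conditional on $\xi$. As in Appendix B.3,

$$\frac{\mathbb E\|\hat u'-\hat u\|^2}N\le U(v-\delta)-U(v)+\frac{2\mathsf H(J)}{\delta N}.$$

These concave entropies converge to $\bar h$ and to $\mathcal E$, respectively. For the latter we use Theorem 1 and the bound $|F|\le C(1+\|n\|^2/N)$, which gives uniform integrability. The limits are differentiable at $\tau_*$ and at $\sigma^2$, so the right-hand side above vanishes in the stated order.

Lemma 1 and Appendix C.2 give the same conclusion for $\mathbb E\|\hat x'-\hat x\|^2/K$. The operator norm of $\xi$ is $O(\sqrt N)$ except with exponentially small probability. This proves the stability of $\hat f$.

*Step 4: conclusion.* By Eq. (C1) and differentiability at $\tau_*$, the posterior means given $Y_{\tau_*-\delta}$ and given $Y_{\tau_*}$ also have vanishing mean square distance per pixel. Equations (C2) and (C3) now imply

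$$\mathcal H(\tilde f,\xi)-\mathcal H(Y_{\tau_*})\to0\qquad\text{for every }\vartheta\in(0,1).$$

We have

$$\mathsf h(\vartheta t)=\ln2-\sum_{k\ge1}\frac{(\vartheta t)^{2k}}{2k(2k-1)}.$$

Along any subsequence on which the two pixel-averaged laws of $|\hat f_\mu|$ converge, their limits therefore have the same even moments, and so they coincide. The optimal mean pixel error is $\frac12(1-N^{-1}\sum_\mu\mathbb E|\hat f_\mu|)$. Hence $\mathbb E\,\mathrm{BER}_R-e_N(\tau_*)\to0$. ∎
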